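# Fee–volume curves of combinatorial markets with singleton and swap orders

Claude

*Autonomous unpublished manuscript*

### What few orders can express, and why the best fee is hard to find

**Abstract.** We consider an exchange that clears singleton and swap orders in one auction and charges a fixed fee per executed unit. We ask how the executed volume can depend on this fee. If each order book is cleared separately, matching a strictly decreasing continuous curve to accuracy $\varepsilon$ takes $\Omega(1/\varepsilon)$ orders. Under joint clearing, we show that $\operatorname{polylog}(1/\varepsilon)$ orders suffice for every positive analytic curve with negative slope. For general smooth curves the answer is governed by Boolean circuit depth. It is sufficient that $j$ bits of the integral of the curve can be computed in polynomial size and depth $j/5$, and it is necessary that they can be computed in polynomial size and depth $O(j\log j)$. The construction evaluates circuits in the prices of the market and uses their outputs as spline coefficients. As a consequence, finding the revenue-maximizing fee is NP-hard. Under the strong exponential time hypothesis, testing a grid of fees has essentially the best possible dependence on the accuracy.

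## 1 Introduction

Futures exchanges list single contracts as well as combinations, which swap one contract for another. Müller et al. (2017) showed that all these products can be cleared and priced consistently by one minimum cost flow computation. Their auction maximizes the economic surplus first and the executed volume second. The two objectives are merged by adding a small multiple of the volume to the surplus.

This multiple can be read as a rebate per executed unit, chosen so small that it only breaks ties. An actual trading fee enters the objective in the same way, but it has the opposite sign and need not be small. Raising it removes trades, so an exchange that lives on fees must know the volume as a function of the fee. In a single order book this function can be read off the sorted limit prices. With swap orders, a change of the fee may reroute trades through all books. We study which functions can arise in this way from few orders, and how difficult it is to choose the fee.

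### 1.1 Related work

The networks of Zadeh (1973) show that a parametric minimum cost flow problem can have exponentially many breakpoints (Ruhe 1988). The counting networks of Disser and Skutella (2019) have a cost function that interpolates a parabola; see also Kroer et al. (2026). In our terms, this corresponds to a *linear* volume curve. By perturbing these networks, Disser and Skutella proved that it is NP-hard to decide whether a parametric flow ever uses a given arc. Outside network flows, Ben-Tal and Nemirovski (2001) approximated the circle by a linear program of logarithmic size. We are not aware of an earlier description of the smooth cost functions that small networks can approximate.

Kolman et al. (2026) write efficiently computable support functions as *differences* of two small linear programs. Like them, we encode bits at a scale that shrinks to zero wherever a bit changes. However, we cannot subtract, and our constraint matrix must be a network matrix. Simulating circuits by flows with geometrically growing weights goes back to Goldschlager et al. (1982). Our converse combines scaling with parallel matching, following Orlin and Stein (1993).

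Choosing the fee is a bilevel pricing problem with a single upper-level variable. Sugishita and Carvalho (2025) proved such problems NP-complete when the lower level is a general linear program. They contrast this with shortest-path network pricing, which is polynomial for a fixed number of tolls.

### 1.2 Contribution

We determine, up to a logarithmic factor in circuit depth, which smooth curves can be matched to $k$ bits by a market with $k^{O(1)}$ orders (Theorems 1 and 2). All positive analytic curves with negative slope qualify, including exponential, logistic and constant-elasticity curves (Corollary 1). Polynomial-time computability alone is not enough, unless every language in P has polynomial-size circuits of depth $O(n\log n)$ (Corollary 2).

We then apply the construction to the curve along which the fee revenue is constant. This shows that pricing with one variable remains NP-hard when the lower level is a minimum cost flow problem. It also gives a conditional lower bound for approximation that matches grid search (Theorem 3).

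## 2 Opening auctions with a trading fee

We use the model of Müller et al. (2017). A *market* has a set $T$ of contracts and a set $I$ of $N$ orders. Order $i$ is an arc $(r,s)$ on $T\cup\{\circ\}$ that demands $r$ and offers $s$, where $\circ$ stands for cash. It has a characteristic vector $Q_i\in\{-1,0,1\}^T$, a quantity $u_i$, and a *value* $c_i$, which is the net amount its owner is willing to pay per unit. We allow rational data, since changing the tick size and the lot size makes them integral.

If every executed unit of every order is charged the fee $f$, the auction solves

$$S(f)=\max\Big\{\sum_{i\in I}(c_i-f)\,\delta_i \;\Big|\; \sum_{i\in I}Q_i\delta_i=0,\ \ 0\le\delta\le u\Big\}.\tag{LP}$$

Among the optimal solutions it selects one with the largest volume $\sum_i\delta_i$. We denote this volume by $\operatorname{vol}(f)$. The function $S$ is convex and piecewise linear, and $-\operatorname{vol}$ is its left derivative. Hence $\operatorname{vol}$ is a nonincreasing, left-continuous step function.

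**Example 1.** In the arbitrage example of Müller et al. (2017), three unit orders of values $1072$, $-1068$ and $-1$ form a cycle. Thus $S(f)=\max\{3-3f,0\}$. The volume is $3$ for $f\le1$ and $0$ for $f>1$.

**Definition 1.** A *regular curve* is a differentiable function $V\colon[0,1]\to(0,\infty)$ whose derivative is negative and Lipschitz. Its *surplus function* is $F(f)=\int_f^1V$. We write $N_V(k)$ for the least number of orders in a market with $|\operatorname{vol}(f)-V(f)|\le2^{-k}$ for all $f\in[0,1]$.

If the books were cleared separately, the volume would have at most $N$ jumps, and $\Omega(2^k)$ orders would be needed.

**Definition 2.** A *circuit* consists of AND and OR gates of fan-in two and of negations, which do not count towards the depth. It *computes $F$ to $j$ bits* if it maps every $j$-bit binary fraction $t\in[0,1)$ to a multiple of $2^{-j}$ within $2^{-j}$ of $F(t)$. We call $F$ *shallow* if, for all large $j$, this can be done in size $j^{O(1)}$ and depth at most $j/5$.

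Circuits need not be uniform. We write $z_+=\max\{z,0\}$.

## 3 Modeling Boolean circuits as convex programs

In the dual of (LP), every order contributes a convex function of a difference of two prices. We first work in a slightly richer model, and return to orders in Section 4.3.

**Definition 3.** A *program* has one input variable and some auxiliary variables. A *form* is an expression $\ell=\pm y+a$ or $\ell=\pm y\pm y'+a$ in these variables. A *term* is one of the following, with rational data:

- a constant or a multiple of a form;
- $\alpha\ell_+$ or $\alpha\ell^2$ with $\alpha\ge0$;
- a constraint $\ell\le0$, read as a function with values $0$ and $+\infty$.

The program *represents* the function of the input obtained by minimizing the sum of its terms over the auxiliary variables. It has *length* at most $\lambda$ if it has at most $\lambda$ terms and all its data and all feasible values of its variables lie in $[-2^\lambda,2^\lambda]$.

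Represented functions are convex. We may add them, multiply them by positive numbers, add affine functions, and restrict them to subintervals. We may also substitute $\alpha t+\alpha'$ with $\alpha>0$ for the input $t$, by scaling the auxiliary variables by $\alpha$.

A convex, continuously differentiable, piecewise quadratic function of one variable costs $O(1)$ terms per piece. Indeed, up to an affine function it is a nonnegative combination of the functions

$$y\mapsto\min_{0\le z\le b-a}\ \tfrac12z^2+(b-a)(y-a-z)_+,$$

whose second derivatives are the indicator functions of the intervals $[a,b]$.

We obtain the bits of a number $x\in[0,2^{n+1}]$ by repeated folding. Put

$$m_i=2^{n+1-i},\qquad \rho_0=x,\qquad \rho_i=|\rho_{i-1}-m_i|\qquad(1\le i\le n+1),$$

and let $\tau=\tau(x)$ be the distance from $x$ to $2\mathbb Z$. For $i\le n$ we have $\rho_i\equiv\pm x \pmod 2$, and hence $\rho_i\ge\tau$. Moreover, $\rho_{n+1}=1-\tau$.

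For $i\le n$, the sign $\theta_i$ of $\rho_{i-1}-m_i$ is constant on each cell $(2j,2j+2)$. A fold reverses the orientation exactly when its sign is negative. Therefore the $i$-th of the $n$ binary digits of $j$, counted from the left, is $1$ if and only if $\theta_1\cdots\theta_i=1$. We call $(\theta_1,\dots,\theta_n)$ the *sign code* of $j$.

Let $\Pi$ be the piecewise linear function that interpolates $x^2$ at the integers.

**Lemma 1 (Switching lemma).** *Let $\beta\colon\{0,\dots,2^n-1\}\to\{0,1\}$ be computed from the sign code by a circuit of size $s$ and depth $D$, and put $\omega=3^{-D}/8$. Let $\psi\colon[-1,1]\to\mathbb R$ be continuously differentiable and piecewise quadratic with $O(1)$ rational pieces. Suppose that $\psi=0$ on $[-1,0]$ and $|\psi''|\le\omega$. Then*

$$g(x)=\Pi(x)+\tfrac12x^2+\beta(j)\,\psi(\tau(x))\qquad(2j\le x\le 2j+2)$$

*is represented on $[0,2^{n+1}]$ by a program of length $O(s+n)$.*

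*Proof.* We describe the program together with an intended solution for an input $x\in[2j,2j+2]$.

*Folding.* Let $r_0=x$. Introduce variables $r_1,\dots,r_{n+1}$ with constraints $|r_{i-1}-m_i|\le r_i\le m_i$ and intended values $\rho_i$. Abbreviate

$$\sigma=1-r_{n+1},\qquad \Lambda=r_{n+1}+\sum_{i=1}^{n+1}(2m_ir_{i-1}-m_i^2),\qquad \Delta=\Lambda-\Pi(x).$$

The function $\Pi$ is even, has slope at least $1$ on $[0,\infty)$, and satisfies $\Pi(r-m)=\Pi(r)-2mr+m^2$ for integers $m$. With the slacks $\zeta_i=r_i-|r_{i-1}-m_i|\ge0$ we get

$$\Pi(r_i)\ge\Pi(r_{i-1})-(2m_ir_{i-1}-m_i^2)+\zeta_i,$$

with equality if $\zeta_i=0$. Summing and using $\Pi(r_{n+1})=r_{n+1}$ gives $\Delta\ge\sum_i\zeta_i$. Hence every feasible point satisfies

$$|r_i-\rho_i|\le\Delta\quad\text{for all }i,\qquad|\sigma-\tau|\le\Delta.\tag{1}$$

At the intended point, $\Delta=0$ and $\sigma=\tau$.

*The circuit.* We may assume that all gates are OR gates, with negations on the wires. Let $\theta_v=\pm1$ be the truth value of node $v$ on the sign code of $j$. The node gets a variable $y_v$ with $|y_v|\le\sigma$ and intended value $\theta_v\tau$. Its *error* is $e_v=\sigma-\theta_vy_v\ge0$. A negation replaces $y_v$ by $-y_v$ and preserves the error.

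We construct sums of terms $\Gamma_v$ that vanish at the intended point and satisfy

$$e_v\le\Gamma_v+2\cdot3^{\operatorname{depth}(v)}\Delta\tag{2}$$

at every feasible point.

For input $i$, put $\Gamma_i=|r_{i-1}-m_i-y_i|+\sigma-r_i$. This vanishes at the intended point because $\rho_i\ge\tau$. Since $\theta_i(\rho_{i-1}-m_i)=\rho_i$, inequality (1) yields

$$\Gamma_i\ge e_i+\theta_i(r_{i-1}-m_i)-r_i\ge e_i-2\Delta.$$

Now let gate $v$ have incoming signals $y',y''$, with errors $e',e''$ and sums $\Gamma',\Gamma''$. For $a,b\in\{-1,1\}$ introduce a variable $z_{ab}$ with $\max\{ay',by''\}\le z_{ab}\le\sigma$, intended to equal its lower bound. Put

$$y_v=z_{11},\qquad \Gamma_v=\sum_{a,b}z_{ab}-2\sigma+\tfrac32(\Gamma'+\Gamma'').$$

The four lower bounds sum to $2\max\{|y'|,|y''|\}$, so $\Gamma_v$ vanishes at the intended point. In general their sum is at least $2\sigma-2\min\{e',e''\}$. Thus the slack $\zeta=z_{11}-\max\{y',y''\}$ satisfies

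$$\zeta\le\sum_{a,b} z_{ab}-2\sigma+2\min\{e',e''\}.$$

If the gate is true, then $e_v$ is at most the error of a true input. If it is false, then $e_v=\zeta+\max\{e',e''\}$. In both cases $e_v\le\sum z_{ab}-2\sigma+\frac32(e'+e'')$, and (2) follows by induction.

*The objective.* Let $y,e,\Gamma$ belong to the output of the circuit, and put $Z=\psi(y)+\frac\omega2(y^2-\sigma)$. This is convex in $y$ and linear in $\sigma$, so it costs $O(1)$ terms. We minimize

$$Z+2\omega\Gamma+\Big(1+\frac\omega2\Big)\Lambda+\frac{1-\omega}2x^2.$$

After collecting equal terms in $\Gamma$, the program has length $O(s+n)$. Since $\tau^2-\tau=x^2-\Pi(x)$, the objective equals $g(x)$ at the intended point.

At any feasible point, $y$ is within $e+\Delta$ of its intended value, by (1). The function $Z$ is $2\omega$-Lipschitz in $y$ and $\frac\omega2$-Lipschitz in $\sigma$. So $Z$ lies at most $2\omega e+3\omega\Delta$ below its intended value. By (2), the objective is therefore at least

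$$g(x)+(1-3\omega-4\cdot3^D\omega)\Delta\ \ge\ g(x).\qquad\square$$

## 4 Derivation of a small market with a prescribed volume curve

Lemma 1 lets a circuit switch small bumps on and off, but it also produces the kinks of $\Pi$. Adding further convex functions can never cancel a kink. We therefore remove the kinks first and only then add bumps of different widths.

### 4.1 Removing the kinks

Let $H(t)=(1-2|t|)_+$. For $h=2^{-l}$, let $B_{l,i}$ be the quadratic B-spline with support $[(i-1)h,(i+2)h]$ and derivative

$$B_{l,i}'(t)=\frac1h\Big[H\Big(\frac t{2h}-\frac i2\Big)-H\Big(\frac t{2h}-\frac{i+1}2\Big)\Big].$$

Only the indices $-1\le i\le2^l$ matter on $[0,1]$.

**Lemma 2 (Spline lemma).** *Let $l\ge2$, and let $\beta\colon\{-1,\dots,2^l\}\to\{0,1\}$ be computed from the binary encoding by a circuit of size $s$ and depth $D$. There is a number $A$ with $1\le A\le 3^Dl^{O(1)}$ such that both functions*

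$$At^2\pm h^2\sum_i\beta(i)B_{l,i}(t)$$

*are represented on $[0,1]$ by programs of length $O(s+l^2)$.*

*Proof.* For $q=1,\dots,16$ and $0\le j<2^l$, put $\beta_q(j)=\beta(16j-q)$, with value zero outside the domain of $\beta$. These functions can be computed from the sign code of $j$ in size $O(s+l^2)$ and depth at most $D'=D+O(\log l)$. Let $\omega=3^{-D'}/8$ and $\eta=\omega/16$.

Fix $q$, a sign, and $d\in\{4,\frac92\}$. Put $p=4-d/2$ and

$$\chi(\xi)=\pm\eta H(1+2\xi-p)\qquad(0\le\xi\le1).$$

Then $\chi(0)=\chi(1)=0$ and $|\chi'|\le\omega/4$. So $\xi\mapsto\xi-\chi(\xi)$ is an increasing bijection of $[0,1]$. Define $\psi$ by

$$\psi=0\ \text{ on }[-1,0],\qquad \psi'(\xi-\chi(\xi))=2\chi(\xi).$$

We have $\psi'(0)=\psi'(1)=0$ and $|\psi''|\le\omega$. Let $g$ be the function of Lemma 1 for $\beta_q$ and $\psi$. With one more square term we represent its Moreau envelope

$$G(t)=\min_x\ g(x)+\tfrac12(t-x)^2\qquad(0\le t\le2^{l+3}).$$

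The minimizer is characterized by $t-x\in\partial g(x)$, and $G'(t)=t-x$. Substitution verifies the following table, where $i,j$ are integers and $0\le\xi\le1$.

| Input $t$ | Minimizer $x$ |
|---|---|
| $4i-1\le t\le 4i+1$ | $i$ |
| $8j+1+2\xi$ | $2j+\xi-\beta_q(j)\chi(\xi)$ |
| $8j+7-2\xi$ | $2j+2-\xi+\beta_q(j)\chi(\xi)$ |

Let $G_0$ be the function obtained in the same way from $\chi=0$. The table gives

$$G'(t)-G_0'(t)=\pm\eta\sum_j\beta_q(j)\big[H(t-8j-p)-H(t-8j-8+p)\big].$$

It also shows that $G_0''$ alternates between $1$ and $\frac12$ on intervals of length $2$. Hence $G_0(t)+G_0(t+2)$ has the constant second derivative $\frac32$. Adding a linear function to $G(t+p)+G_0(t+p+2)$, we represent on $[0,2^{l+3}-4]$ a function $K^\pm_{q,d}$ with derivative

$$\tfrac32t\pm\eta\sum_j\beta_q(j)\big[H(t-8j)-H(t-8j-d)\big].$$

Now use the identity

$$H(t)-H(t-\tfrac12)=\big[H(t)-H(t-\tfrac92)\big]-\big[H(t-\tfrac12)-H(t-\tfrac12-4)\big].$$

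It shows that on $[0,2^{l-1}]$ the function

$$K(t)=\sum_{q=1}^{16}\Big(K^\pm_{q,9/2}\big(t+\tfrac q2\big)+K^\mp_{q,4}\big(t+\tfrac{q-1}2\big)\Big)$$

has, up to an additive constant, the derivative $48t\pm\eta\sum_i\beta(i)\big[H(t-\frac i2)-H(t-\frac{i+1}2)\big]$. So $(2h^2/\eta)\,K(t/(2h))$ is the required function up to an affine term, with $A=12/\eta$. $\square$

### 4.2 Combining all scales in one program

Every application of Lemma 2 uses up some of the curvature of the target function. The cost grows exponentially with the circuit depth. On the other hand, the correction that a smooth function needs at scale $2^{-l}$ decays exponentially with $l$. For shallow functions the total cost is finite.

**Proposition 1.** *Let $F\colon[0,1]\to\mathbb R$ be shallow, and let $F''$ be positive and Lipschitz. For every $k$, some program of length $k^{O(1)}$ represents a function within $O(8^{-k})$ of $F$ on $[0,1]$.*

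*Proof.* Extend $F$ to $\mathbb R$ by its second-order Taylor polynomials at $0$ and $1$. Let $l$ be large, $h=2^{-l}$ and $t_{l,i}=(i+\frac12)h$. For $-2\le i\le2^l+1$, let $F_{l,i}$ be a multiple of $h^3$ within $h^3$ of $F(t_{l,i})$. We take these numbers from the circuit for $3l$ bits, and hard-wire the four that belong to points outside $[0,1]$.

We use the standard quadratic quasi-interpolant

$$\Phi_l=\sum_{i=-1}^{2^l}a_{l,i}B_{l,i},\qquad a_{l,i}=\tfrac18\,(10F_{l,i}-F_{l,i-1}-F_{l,i+1}).$$

Applied to exact samples of a quadratic polynomial $\varphi$, this rule gives the coefficients $\varphi(t_{l,i})-h^2\varphi''/8$ and reproduces $\varphi$. Within distance $O(h)$ of any point, our samples differ by $O(h^3)$ from those of a quadratic Taylor polynomial of $F$. Thus

$$\Phi_l=F+O(h^3),\qquad \Phi_l''=F''+O(h),\tag{3}$$

where the second estimate holds between the knots.

The refinement rule for quadratic B-splines (Chaikin 1974) gives, on $[0,1]$,

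$$\Phi_l-\Phi_{l-1}=\sum_ib_{l,i}B_{l,i},\qquad b_{l,i}=a_{l,i}-\tfrac34a_{l-1,i'}-\tfrac14a_{l-1,i''}.$$

Here $t_{l-1,i'}$ and $t_{l-1,i''}$ are the coarse points nearest and second nearest to $t_{l,i}$. For exact samples of a quadratic, $b_{l,i}$ vanishes. The same Taylor argument therefore gives $b_{l,i}=O(h^3)$. By construction $8b_{l,i}/h^3$ is an integer, and so it takes only $O(1)$ values.

Write this integer as a signed sum of $O(1)$ Boolean functions of $i$. Each of them is computed by $O(1)$ parallel copies of the circuits for $3l$ and $3l-3$ bits, together with $O(1)$ additions and comparisons. Its size is $l^{O(1)}$ and its depth is at most $3l/5+O(\log l)$. We apply Lemma 2 to each function, multiply by $h/8$, and add. This represents

$$\Phi_l-\Phi_{l-1}+A_lt^2\qquad\text{with}\qquad 0\le A_l\le(3^{3/5}/2)^l\,l^{O(1)}.\tag{4}$$

Since $3^3<2^5$, the series $\sum_lA_l$ converges.

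Let $\mu=\min F''$. Fix $l_0$ such that $\Phi_{l_0}''\ge\mu/2$ and $\sum_{l>l_0}A_l\le\mu/4$. For $k>l_0$, the function

$$\Phi_{l_0}-\sum_{l_0<l\le k}A_lt^2$$

is convex and continuously differentiable, and has $O(1)$ quadratic pieces. Adding to it the functions (4) for $l_0<l\le k$ represents $\Phi_k$. The claim follows from (3). $\square$

### 4.3 From programs to orders

**Proposition 2.** *Let $V\colon[0,1]\to(0,\infty)$ be nonincreasing and $\nu$-Lipschitz, let $F'=-V$, and let $\varepsilon=2^{-k}\le V(1)/2$. Suppose that a program of length $\lambda$ represents a function within $\varepsilon^2$ of $F$ on $[0,1]$. Then there is a market whose number $N$ of orders is polynomial in $\lambda$, $k$ and $V(0)/V(1)$, such that*

1. *$|\operatorname{vol}(f)-V(f)|\le(\nu+4)\varepsilon$ for $0\le f\le1$;*
2. *$\operatorname{vol}(f)\le V(0)+\varepsilon$ for all real $f$;*
3. *$\operatorname{vol}(f)=0$ for $f>N^2+2$.*

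*Proof.* Restrict the input $t$ to $[0,1]$.

*Step 1: price differences.* We use the doubling of variables known from two-variable inequality systems (Hochbaum et al. 1993). Write every variable, including $t$, as $y=y^+-y^-$. Replace each term $\varphi(y-z)$ by

$$\tfrac12\varphi\big(2(y^+-z^+)\big)+\tfrac12\varphi\big(2(z^--y^-)\big).$$

For a term $\varphi(y+z)$, exchange $z^+$ and $z^-$ in this expression. By convexity the objective does not decrease, and the choice $y^\pm=\pm y/2$ leaves it unchanged. So the represented function is the same, and every term now depends on a difference $\pi_r-\pi_s$ of two variables.

*Step 2: removing squares.* This step is a dual form of the counting networks of Zadeh (1973) and Disser and Skutella (2019). Consider a square $\ell^2$ with $\ell=\pi_r-\pi_s-a$. At the minimizers just described, $|\ell|\le R$ for some $R=2^{O(\lambda)}$. Introduce two variables with

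$$\pi_{r'}\ge\max\{\pi_r-a,\pi_s\},\qquad\pi_{s'}\le\min\{\pi_r-a,\pi_s\},\qquad z:=\pi_{r'}-\pi_{s'}\le R.$$

Then $z$ ranges over $[|\ell|,R]$. We may thus replace $\ell^2$ by

$$z^2=(z-R/2)^2+Rz-R^2/4.$$

The argument of the new square is bounded by $R/2$. We repeat this $O(\lambda+k)$ times for each square and then drop the remaining squares, at a total error of at most $\varepsilon^2$. The resulting function $\Phi$ is within $2\varepsilon^2$ of $F$.

*Step 3: a network with a fee on one arc.* Choose rationals $v_0\in(V(0),V(0)+\varepsilon]$ and $v_1\in[V(1)-\varepsilon,V(1)]$. Put $u_0=v_0-v_1$ and

$$W(f)=\min_{0\le t\le1}\ \Phi(t)+v_1t+u_0(t-f)_+.$$

If $f\in[0,1]$ and $\Phi$ is replaced by $F$, the minimum is attained at $t=f$, because $v_1\le V\le v_0$. Hence

$$|W(f)-F(f)-v_1f|\le2\varepsilon^2\qquad(0\le f\le1).\tag{5}$$

Up to a constant, every term in $W$ has the form $\max_{x\in X}x\,(c-\pi_r+\pi_s)$, where $X$ is a point, a bounded interval or $[0,\infty)$. By linear programming duality, $W(f)$ is, up to a constant, the maximum value of a circulation in a network with one arc per term. The term $u_0(t-f)_+$ becomes a *special arc* of capacity $u_0$ and value $-f$.

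Take an optimal circulation and optimal prices for the network without the special arc. Pass to the residual network and to reduced values. Now every ordinary arc $a$ has lower bound $0$ and a value $c_a\le0$. The special arc has value $t^\circ-f$, where $t^\circ\in[0,1]$ is the value of $t$ at the chosen prices.

For $f\ge0$, some optimal circulation is a sum of cycles of positive value, and all such cycles use the special arc. We may therefore delete the arcs with $c_a<-1$ and reduce all capacities $u_a$ to at most $u_0$. Let $m$ be the number of remaining ordinary arcs.

*Step 4: charging every order.* Put

$$\kappa=\lceil3mu_0/v_1\rceil+1,\qquad N=4m+\kappa+2,\qquad L=N^2+2.$$

Every node of the network becomes a contract, and we submit the following orders.

- For each ordinary arc $a=(r,s)$, take a new contract $e$ and four orders of quantity $u_a/\kappa$. These are $(r,e)$ with value $\kappa c_a$, $(s,e)$ with value $0$, and $(\circ,s)$ and $(e,\circ)$ with value $L$.
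- Replace the special arc by a path of $\kappa$ orders through new contracts, each of quantity $u_0/\kappa$ and value $t^\circ$.
- For one more new contract, submit a buy order and a sell order, each of value $L$ and quantity $\frac12(v_1-3\sum_au_a/\kappa)$.

The four orders of an ordinary arc contribute at most $3u_a/\kappa$ to the volume. So the volume never exceeds $v_1+u_0=v_0$. No value exceeds $L$. This proves claims 2 and 3.

Let $0\le f\le1$. Some feasible solution executes all orders of value $L$ completely, namely by filling the triangles $(\circ,s,e)$ and the last pair. Every optimal solution does so too. Otherwise, the difference of the two solutions would contain an augmenting cycle that increases an order of value $L$ and decreases none. Its gain per unit would be at least $L-1-N(\kappa+1)>0$.

The solutions that fill these orders correspond bijectively to the circulations $x$ of Step 3. Order $(r,e)$ carries $x_a/\kappa$, order $(s,e)$ carries $(u_a-x_a)/\kappa$, and the path carries $x_0/\kappa$, where $x_0$ is the flow on the special arc. The objective of (LP) is $\sum_ac_ax_a+(t^\circ-f)x_0$ plus a quantity independent of $x$. The volume is $v_1+x_0$.

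Thus $\operatorname{vol}(f)=v_1+x_0$ for a circulation that is optimal at $f$. This circulation shows that $W(f')\ge W(f)-x_0(f'-f)$ for all $f'\in[0,1]$. By (5),

$$F(f')-F(f)\ge-\operatorname{vol}(f)\,(f'-f)-4\varepsilon^2.$$

The choices $f'=f+\varepsilon$ and $f'=f-\varepsilon$ give the lower and the upper bound in claim 1. If one of them lies outside $[0,1]$, the corresponding bound follows from $v_1\le\operatorname{vol}(f)\le v_0$ instead. $\square$

Applying Propositions 1 and 2 with $k+O(1)$ in place of $k$, we obtain our main result.

**Theorem 1 (Realization theorem).** *If a regular curve $V$ has a shallow surplus function, then $N_V(k)=k^{O(1)}$.*

**Corollary 1.** *If $V$ is analytic in a neighborhood of $[0,1]$, with $V>0$ and $V'<0$ on $[0,1]$, then $N_V(k)=k^{O(1)}$.*

*Proof.* Cover $[0,1]$ by finitely many dyadic intervals, on each of which a Taylor series of $F$ converges geometrically. To compute $F$ to $j$ bits, it suffices to evaluate a polynomial of degree $O(j)$ with hard-wired $O(j)$-bit coefficients. Balanced trees of multiplications and additions do this in size $j^{O(1)}$ and depth $O(\log^2j)$. So $F$ is shallow. $\square$

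**Remark 1.** The constants in Proposition 1 depend only on bounds for $|F|$, $|F'|$, $F''$, $1/F''$, the Lipschitz constant of $F''$, and the size and depth of the circuits. If the circuits, the hard-wired samples and $v_0,v_1$ can be computed in polynomial time, then so can the market.

## 5 A depth bound for every small market

We now show that a restriction on the depth is unavoidable. We use two known results.

*Sensitivity* (Cook et al. 1986; Schrijver 1986, Theorem 10.5). Let $A$ be totally unimodular with $n$ columns, and let $\max\{c^\top x\mid Ax\le b\}$ and $\max\{c^\top x\mid Ax\le b'\}$ be finite. Then every optimal solution of the first program is within $\ell_\infty$-distance $n\|b-b'\|_\infty$ of an optimal solution of the second.

This applies to (LP). It also applies to its dual, which has at most $3N$ variables once unused contracts are deleted. So changing the quantities by at most $\xi$ moves an optimal execution by at most $N\xi$. Changing the values by at most $\xi$ moves every product price $Q_i^\top\pi$ by at most $6N\xi$. In both statements the new optimal solution is suitably chosen.

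*Parallel matching* (Mulmuley et al. 1987). An optimal perfect matching in a graph with $n$ nodes and integer weights of magnitude $n^{O(1)}$ can be found by randomized circuits of size $n^{O(1)}$ and depth $O(\log^2n)$. Running polynomially many copies, keeping the best matching and fixing the random bits gives deterministic nonuniform circuits with the same bounds (Adleman 1978).

We also need an observation on *clipping*. Suppose that some optimal price vector $\pi^*$ satisfies $|Q_i^\top(\pi^*-\hat\pi)|\le R$ for all $i$. Replace each value $c_i$ by the number in $[-R-1,R+1]$ nearest to $c_i-Q_i^\top\hat\pi$. This does not change the optimal executions. Indeed, complementary slackness depends only on the signs of $c_i-Q_i^\top\pi^*$, and the new values give the same signs at the prices $\pi^*-\hat\pi$.

**Theorem 2 (Depth bound).** *Let $V$ be a regular curve, and let $M$ be the least power of two with $M\ge N_V(k+2)+k$. Then the surplus function $F$ can be computed to $k$ bits in size $M^{O(1)}$ and depth $O(k\log M+\log^2M)$. In particular, $N_V(k)=k^{O(1)}$ implies size $k^{O(1)}$ and depth $O(k\log k)$.*

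*Proof.* Take a market with $N=N_V(k+2)$ orders as in Definition 1. By integration, $S(f)-S(1)$ is within $2^{-k-2}$ of $F(f)$.

We first shorten the data. Reducing all quantities to at most $\lceil V(0)\rceil+1$ does not change $S$ on $[0,1]$. Let $\hat\pi$ be optimal prices for $f=0$, and replace each $c_i$ by the number in $[-6N-2,6N+2]$ nearest to $c_i-Q_i^\top\hat\pi$. By sensitivity and the sign argument above, this preserves the optimal executions for every $f\in[0,1]$. An order whose value is actually clipped has the same execution for all these fees. Hence $S(f)-S(1)$ is unchanged.

Now round all data to $k+O(\log M)$ binary places. By sensitivity, this changes $S(f)-S(1)$ by at most $2^{-k-2}$. It suffices to solve the rounded problem exactly, subtract a hard-wired constant, and round to the nearest multiple of $2^{-k}$.

Subtract the input $f$ from the values and scale to integers. We obtain quantities $u$ and values $c$ of magnitude less than $M^J$, where $J=O(1+k/\log M)$. For $0\le a,b\le J$, let $u^{(a)}$ and $c^{(b)}$ be $u/M^{J-a}$ and $c/M^{J-b}$, rounded towards zero. We compute integral optimal executions $\delta^{a,b}$ and prices $\pi^{a,b}$ for the data $(u^{(a)},c^{(b)})$, starting from $\delta^{0,b}=0$ and $\pi^{a,0}=0$.

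For $a,b\ge1$, put $\hat\delta=M\delta^{a-1,b}$ and $\hat\pi=M\pi^{a,b-1}$. The vector $\hat\delta$ is feasible. By sensitivity, some optimal execution is within $NM$ of $\hat\delta$, and clipping applies to $\hat\pi$ with $R=6NM$. So $\delta^{a,b}-\hat\delta$ can be found by solving a circulation problem with capacities and values of magnitude $M^{O(1)}$.

Split the arcs of this problem into arcs of unit capacity. It then becomes a perfect matching problem between two copies of the arc set. An unused arc is matched to itself, with weight zero. A used arc is matched to an arc leaving its head, with its own value as weight. Hence $\delta^{a,b}$ is computed in size $M^{O(1)}$ and depth $O(\log^2M)$. The prices $\pi^{a,b}$ are obtained within the same bounds from path distances in the residual network, by repeated matrix squaring.

All problems with the same sum $a+b$ can be solved in parallel. The total depth is therefore $O(J\log^2M)$. $\square$

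**Corollary 2.** *Suppose that $N_V(k)=k^{O(1)}$ for every regular curve whose surplus function can be computed to $j$ bits in time $j^{O(1)}$. Then every language in P has circuits of polynomial size and depth $O(n\log n)$.*

*Proof.* For each $n$, divide $[2^{-n-1},2^{-n}]$ into intervals $[t_w,t_w+h_w]$ of length $h_w=2^{-2n-1}$, indexed in order by the words $w\in\{0,1\}^n$. Let $\varphi(x)=(x(1-x))_+^3$. For a language $\mathcal L\in\mathrm P$, put

$$F(f)=(1-f)+\tfrac12(1-f)^2+\alpha\sum_{w\in\mathcal L}h_w^3\,\varphi\Big(\frac{f-t_w}{h_w}\Big).$$

For a small rational constant $\alpha>0$, this is the surplus function of a regular curve, and it is computable in polynomial time. Its value at $t_w+h_w/2$, computed to $6n+O(1)$ bits and compared with the quadratic part, decides whether $w\in\mathcal L$. Now apply Theorem 2. $\square$

## 6 Choosing the revenue-maximizing fee

The exchange earns the revenue $f\cdot\operatorname{vol}(f)$ from a fee $f\ge0$. Let the data be integral, and let $C=\max\{1,\max_ic_i\}$.

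If the maximum revenue is positive, it is attained at a jump of $\operatorname{vol}$. At such a fee, two optimal solutions of (LP) have different volumes. Their difference contains a cycle that has gain zero and changes the volume. So the fee is an integer divided by a nonzero integer of magnitude at most $N$, and it lies in $[1/N,C]$. This suggests the following method.

> **Algorithm 1** (Grid search)
>
> 1. Set $q=\lceil1/\varepsilon\rceil$.
> 2. Run the auction for all fees $2^a(1+b/q)$ with integers $-\lceil\log_2N\rceil\le a\le\log_2C$ and $0\le b<q$.
> 3. Return the fee with the largest revenue.

The strong exponential time hypothesis (SETH; Impagliazzo and Paturi 2001) implies that, for every $\gamma>0$, satisfiability of CNF formulas with $n$ variables and size $m$ cannot be decided in time $2^{(1-\gamma)n}m^{O(1)}$.

**Theorem 3 (Optimal fee).**

1. *Algorithm 1 obtains at least $1-\varepsilon$ times the maximum revenue, using $O(\varepsilon^{-1}\log(2NC))$ auctions.*
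2. *It is NP-complete to decide whether some fee yields at least a given revenue.*
3. *Under SETH, there is no $\gamma>0$ for which the guarantee of part 1 can be achieved in time $\varepsilon^{-(1-\gamma)}$ times a polynomial in the input size.*

*Proof.* If $f^*$ is an optimal fee with positive revenue, the grid contains a fee in $[(1-\varepsilon)f^*,f^*]$. Its volume is at least $\operatorname{vol}(f^*)$, which proves part 1. Membership in NP follows from the form of the optimal fee.

For the lower bounds, let a CNF formula with $n$ variables and size $m\ge n$ be given. We build a market whose revenue is nearly constant on an interval $[P,P+1]$, except for a small peak at each satisfying assignment.

For an integer $P\ge2$, to be fixed below, put

$$V_P(t)=2-\frac{Pt}{P+t},\qquad F_P(t)=-\int_0^tV_P\qquad(0\le t\le1).$$

We have $1<V_P\le2$, $\frac49\le F_P''\le1$ and $|F_P'''|\le1$. The $i$-th Taylor coefficient of $F_P$ at $0$ is $O(2^{-i})$, uniformly in $P$. As in Corollary 1, the function $F_P-t^2/10$ is shallow, with circuits that can be constructed in polynomial time. By Remark 1, Proposition 1 applies to it with bounds independent of $P$.

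Let $l=n+2$ and $h=2^{-l}$. Put $\beta(i)=1$ exactly if $i=4w+1$ for a satisfying assignment $w\in\{0,\dots,2^n-1\}$. This function has circuits of polynomial size and depth $O(\log m)$, so Lemma 2 holds with $A=m^{O(1)}$. Multiply its program by $1/(10A)$ and add the program for $F_P-t^2/10$. The sum approximates

$$F=F_P+\vartheta h\sum_i\beta(i)B_{l,i},\qquad\text{where}\qquad\vartheta=\frac h{10A}.$$

Let $V=-F'$. The splines that occur have disjoint supports in $[0,1]$ and change the second derivative by at most $\frac15$. So $V$ is decreasing and $2$-Lipschitz, with $V(0)=2$ and $V(1)>1$. If the formula is unsatisfiable, then $V=V_P$. Otherwise $V(t)=V_P(t)+\vartheta$ at $t=(i+1)h$ whenever $\beta(i)=1$.

Apply Proposition 2 with an accuracy for which the errors in its claims 1 and 2 are at most $\vartheta/4$. The number of orders is at most some $\bar N=m^{O(1)}$ that does not depend on $P$. Fix $P=\bar N^2+6$.

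Add $P$ to the value of every order, which shifts the volume curve by $P$. For a new contract, add a buy order and a sell order, each of value $P+1$ and quantity $(P-2)/2$. Since $P-2+V_P(t)=P^2/(P+t)$, the resulting market behaves as follows.

- For $f=P+t$ with $0\le t\le1$, the volume is within $\vartheta/4$ of $P^2/f+V(t)-V_P(t)$.
- For $0\le f<P$, the volume is at most $P+\vartheta/4$.
- For $f>P+1$, the volume is at most $3$, and it vanishes for $f>2P$. So the revenue is at most $6P\le P^2$.

Hence the maximum revenue is at least $P^2+\frac34P\vartheta$ if the formula is satisfiable, and at most $P^2+\frac12P\vartheta$ otherwise. The market is constructed in polynomial time and can be scaled to integral data. This proves part 2.

A fee that achieves the guarantee of part 1 with $\varepsilon=\vartheta/(8P)$ distinguishes the two cases. Since $1/\varepsilon\le2^nm^{O(1)}$, part 3 follows. $\square$

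## 7 Summary

We studied the volume of the futures opening auction as a function of the trading fee. With joint clearing, polylogarithmically many singleton and swap orders reproduce every analytic regular curve. For general regular curves, polynomial-size circuits of depth $j/5$ for the surplus function are sufficient, and polynomial-size circuits of depth $O(j\log j)$ are necessary. We have not closed the logarithmic gap between these conditions.

Although each single auction is solvable in polynomial time, choosing the best fee is NP-hard, and under SETH the exponent of $1/\varepsilon$ in grid search cannot be improved. These are worst-case results: the constructed markets have many contracts, and their prices and quantities have polynomially many digits.

## References

Adleman L (1978) Two theorems on random polynomial time. *Proc 19th FOCS*, 75–83

Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math Oper Res* 26:193–205

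Chaikin GM (1974) An algorithm for high-speed curve generation. *Comput Graph Image Process* 3:346–349

Cook W, Gerards AMH, Schrijver A, Tardos É (1986) Sensitivity theorems in integer linear programming. *Math Program* 34:251–264

Disser Y, Skutella M (2019) The simplex algorithm is NP-mighty. *ACM Trans Algorithms* 15(1). arXiv:1311.5935

Goldschlager LM, Shaw RA, Staples J (1982) The maximum flow problem is log space complete for P. *Theor Comput Sci* 21:105–111

Hochbaum DS, Megiddo N, Naor J, Tamir A (1993) Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math Program* 62:69–83

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *J Comput Syst Sci* 62:367–375

Kolman P, Koreček M, Tiwary HR (2026) Virtual extended formulations from efficient optimization. arXiv:2612.21167

Kroer C, Mehta R, Nan T (2026) The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556

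Müller JC, Pokutta S, Martin A, Pape S, Peter A, Winter T (2017) Pricing and clearing combinatorial markets with singleton and swap orders. *Math Meth Oper Res* 85:155–177

Mulmuley K, Vazirani UV, Vazirani VV (1987) Matching is as easy as matrix inversion. *Combinatorica* 7:105–113

Orlin JB, Stein C (1993) Parallel algorithms for the assignment and minimum-cost flow problems. *Oper Res Lett* 14:181–186

Ruhe G (1988) Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh. *Z Oper Res* 32:9–27

Schrijver A (1986) *Theory of Linear and Integer Programming*. Wiley

Sugishita N, Carvalho M (2025) Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126

Zadeh N (1973) A bad network problem for the simplex method and other minimum cost flow algorithms. *Math Program* 5:255–266
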